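# Extensive chaos in rotator networks driven by a single common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluctuations of random rotator networks under common input can be described self-consistently. Such a description does not say whether they are a reproducible response to the input or are generated by chaos. We settle this question for networks with sine coupling, independent Gaussian weights, no self-coupling and Gaussian frequencies of nonzero width, in which all $N$ units receive the same white noise and no other noise. The Lyapunov exponents are those of the finite network, with time sent to infinity first. For every positive coupling strength and noise intensity, two-time mean-field equations define a rate $\lambda_*>0$. We prove that the $k$th exponent converges in probability to $\lambda_*$ whenever $1\ll k\ll N$. Moreover, with probability tending to one, a number of exponents proportional to $N$ exceed any given level below $\lambda_*$.

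> A network that is presented twice with the same fluctuating stimulus may respond in the same way both times, or it may amplify every small difference in its initial state. Mean-field theory addresses this question by making the network infinite first, whereas a real network has a fixed size and runs for a long time. We show that for heterogeneous, sine-coupled rotators a single shared noise, however weak, bridges the two descriptions. However strong it is, it never makes a large network reliable: a finite fraction of all directions in phase space remains unstable.

## I. Introduction

Since the work of Sompolinsky, Crisanti and Sommers [3], the irregular activity of random recurrent networks has been attributed to chaos. Mean-field calculations predict that external input can suppress this chaos, and that common input acts differently from independent input [4]. For oscillator networks the same issue is known as reliability [5]. Simulations of rate networks further indicate that the chaos is *extensive*, meaning that the number of positive Lyapunov exponents is proportional to the network size [6].

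The rotator network of van Meegen and Lindner [1] has an unusually explicit self-consistent theory. Ranft and Lindner [2] added a common noise, found that it makes the network fluctuations non-Gaussian, and proposed their theory as a basis for studying information transmission. The first question in such a study is how much of the activity the input determines. Correlation functions cannot answer it, but Lyapunov exponents can.

The obstacle is the order of limits. Mean-field theory follows, for a finite time, a perturbation that is independent of the couplings. In a finite network, a perturbation that has evolved for a long time depends on the couplings in an uncontrolled way. Clark [7] and Wang and Dai [8] have recently calculated Lyapunov spectra of rate networks, and Ref. [7] names an exchange of limits as its main assumption. Rigorous lower bounds for volume-preserving or weakly dissipative stochastic flows [9,10] concern a fixed dimension and carry a factor $1/N$. We are not aware of a published proof of extensive chaos for a random network driven by one scalar noise.

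Here we give such a proof for the sine-coupled network of Ref. [2] with purely common noise, heterogeneous Gaussian frequencies and no self-coupling. The idea is to compare two numbers. During a time $T$, a given perturbation can exploit its dependence on the couplings in only $e^{CT}$ directions. In the same time, the common noise spreads the network state over more than $e^{BT}$ directions, for every $B$. Most perturbations therefore come to act on couplings that are effectively independent of them.

Section II states the model and the theorem. Section III treats the mean-field dynamics for a given input, and Section IV transfers its growth rate to finite networks. Section V summarizes the results and their limits. Three calculations are deferred to appendices.

## II. Model, previous results and main theorem

We consider the network

$$\dot\theta_m=\omega_m+\sum_{n\ne m}K_{mn}\sin\theta_n+\eta_{\rm c}(t),\qquad m=1,\dots,N. \tag{1}$$

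The weights $K_{mn}$ are centered Gaussians of variance $K^2/N$. The frequencies $\omega_m$ are Gaussian with characteristic function $\Phi(t)=e^{i\omega_0t-\sigma_\omega^2t^2/2}$, and the initial phases are uniform. The integrated input $\phi_t=\int_0^t\eta_{\rm c}$ is a Brownian motion of variance $2D_{\rm c}t$. All these objects are independent.

Write $J=(K_{mn})$, with zero diagonal. Perturbations obey

$$\dot M=JF(t)M,\qquad M(0)=I,\qquad F(t)=\operatorname{diag}(\cos\theta_n(t)). \tag{2}$$

The flow (1) preserves volume. Hence, at every time, $\theta(t)$ is uniform and independent of $(J,\omega)$. By Oseledets' theorem the exponents $\lambda_j=\lim_{t\to\infty}t^{-1}\log s_j(M(t))$ exist almost surely, where $s_1\ge\dots\ge s_N$ are the singular values.

Without input, van Meegen and Lindner obtain the autocorrelation $C_\xi=\ddot\Lambda$ of the network noise $\xi_m=\sum_nK_{mn}\sin\theta_n$ from $\ddot\Lambda=\frac{K^2}{2}\operatorname{Re}\Phi\,e^{-\Lambda}$. Ranft and Lindner average over the input and expand in cumulants. We instead keep the input fixed, which leads to the two-time equations

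$$\Lambda(t,s)=\frac12\int_s^t\!\!\int_s^tC_\xi,\qquad C_\xi(t,s)=\frac{K^2}{2}\operatorname{Re}\!\big[\Phi(t-s)e^{i(\phi_t-\phi_s)}\big]e^{-\Lambda(t,s)} . \tag{3}$$

The mean-field equation for perturbations, in the spirit of Ref. [3], is

$$\partial_t\partial_sQ=C_\xi(t,s)\,Q,\qquad Q(t,0)=Q(0,s)=1. \tag{4}$$

**Theorem.** *Consider the network (1) with $K,\sigma_\omega,D_{\rm c}>0$ and $\omega_0\in\mathbb R$.*

1. *The limit $\lambda_*=\lim_{t\to\infty}\frac1{2t}\log Q(t,t)$ exists almost surely, and is deterministic and positive. For fixed $K,\sigma_\omega,\omega_0$ it is bounded away from zero on every interval $0<D_{\rm c}\le D_0$.*
2. *For every $\varepsilon>0$ there is $\alpha>0$ such that $\mathbb P(\lambda_{\lfloor\alpha N\rfloor}\ge\lambda_*-\varepsilon)\to1$ as $N\to\infty$.*
3. *If $k_N\to\infty$ and $k_N/N\to0$, then $\lambda_{k_N}\to\lambda_*$ in probability.*

In particular, the sum of the positive exponents lies between two positive multiples of $N$ with probability tending to one. By the entropy formula of Ledrappier and Young [11], its average over initial phases is the entropy rate of the network given the entire input.

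We rescale time so that $K=1$. Constants $c,C>0$ do not depend on $N$ or on the time horizon. We complete $J$ to a matrix $G$ with independent $\mathcal N(0,1/N)$ entries, and let $G'$ be an independent copy. Then $\|J-G\|\to0$ in probability, $\mathbb P(\|G\|\le3)\to1$, and $\|G\|$ has bounded exponential moments.

Besides the Wick, Mehler, Poincaré and hypercontractive formulas [12], we use two standard facts.

* *Concentration* [13]. A function of $G$ that is $L$-Lipschitz in the Hilbert–Schmidt norm $\|\cdot\|_2$ lies more than $x$ below (or above) its mean with probability at most $e^{-Nx^2/2L^2}$.
* *Conditioning* [14]. Apply $G$ to finitely many vectors, each determined by the previous results, and let $\Pi$ project onto their span. Given the results, $G$ has the law of $G\Pi+G'\Pi^\perp$.

## III. Mean-field dynamics for a given common input

### A. Derivation of the self-consistent correlation functions

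For two continuous inputs $\phi^1,\phi^2$, consider the effective rotators $\Theta^a_t=\theta_0+\omega t+\phi^a_t+X^a_t$. Here $\theta_0$ is uniform, $\omega$ has characteristic function $\Phi$, $(X^1,X^2)$ is a centered Gaussian process, and the three are independent. Angular brackets average over them at fixed inputs. Self-consistency requires

$$\langle X^a_tX^b_s\rangle=\int_0^t\!\!\int_0^sC^{ab}_\xi,\qquad C_\xi^{ab}(t,s)=\langle\sin\Theta^a_t\sin\Theta^b_s\rangle=\tfrac12\operatorname{Re}\!\big[\Phi(t-s)e^{i(\phi^a_t-\phi^b_s)}\big]e^{-\langle(X^a_t-X^b_s)^2\rangle/2}. \tag{5}$$

The right side maps covariances to covariances. If two covariances differ by at most $g(t)$ on $[0,t]^2$, their images differ there by at most $C\int_0^tg$. Picard iteration thus gives a unique solution, which is stable under small errors on bounded time intervals. For one input, (5) reduces to (3). By uniqueness, the restriction of $C_\xi$ to $[s,t]^2$ is a shift-covariant function of the increments of $\phi$ on $[s,t]$.

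**Lemma 1.** *Drive the same network, from the same initial state, with $\phi^1$ and with $\phi^2$, and put $X_n^a(t)=\int_0^t\xi_n^a$. For fixed $t,s$, the empirical law of $(\theta_n(0),\omega_n,X^a_n(t),X^b_n(s))$ converges in probability to the law of $(\theta_0,\omega,X^a_t,X^b_s)$.*

*Proof.* Replace $J$ by $G$. Inside the sines, freeze $\omega_nt+X^a_n(t)$ at the preceding point of a grid of mesh $\delta$. By Gronwall's inequality this changes $X^a$ by $O(\delta)+o(1)$ in root mean square.

Now $G$ acts on only two vectors per step and input. Conditioning gives $X^a(t)=Zc^a(t)$, where $Z$ has a fixed number of independent standard Gaussian columns and is independent of $(\omega,\theta(0))$. The product $\dot c^a(t)\cdot\dot c^b(s)$ equals the empirical mean of the product of the two sines.

The law of large numbers for the rows of $(Z,\omega,\theta(0))$ is locally uniform in the coefficients $c$. Hence $c^a(t)\cdot c^b(s)$ solves (5) up to $O(\delta)+o(1)$. Use stability and let $\delta\to0$. ∎

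Averaged over $\phi$, the integrated network noise is therefore a mixture of Gaussians, in line with the non-Gaussian statistics of Ref. [2].

Since $\theta_0$ is uniform, cosines have the same correlations as sines. Thus

$$N^{-1}\operatorname{Tr}F(t)F(s)\to C_\xi(t,s)\quad\text{in probability.} \tag{6}$$

Also, if $v$ takes values in a real Hilbert space,

$$\int_0^T\!\!\int_0^TC_\xi(t,s)\,(v(t),v(s))\,dt\,ds=\frac12\Big\langle\Big\|\int_0^Te^{i(\omega t+\phi_t+X_t)}v(t)\,dt\Big\|^2\Big\rangle. \tag{7}$$

### B. Contributions from different times cannot cancel

Let $u$ be a continuous function from $[0,T]$ to a complex Hilbert space, and let $R\ge10$. Call $t_*\in[1/R,T-1/R]$ an *$R$-regular point* of $u$ if

$$\|u(t)-u(t_*)\|\le\tfrac12\|u(t_*)\|\ \text{ for }|t-t_*|\le1/R,\qquad \|u(t)\|\le e^{\log^2R+4|t-t_*|}\|u(t_*)\|\ \text{ on }[0,T].$$

**Lemma 2.** *(a) If the $t_j$ are $R$-regular points at mutual distance at least one, then*
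$$\Big\langle\Big\|\int_0^Te^{i\omega t}u(t)\,dt\Big\|^2\Big\rangle\ge\kappa\sum_j\|u(t_j)\|^2,\qquad \kappa=\kappa(R,\omega_0,\sigma_\omega)>0 .$$
*(b) Let $t_*$ be $R$-regular with $R\ge R_0(\omega_0,\sigma_\omega)$. If $|\phi_t-\phi_{t_*}|\le\frac12$ for $|t-t_*|\le R^{-1/2}$, then*
$$\Big\langle\Big\|\int_0^Te^{i(\omega t+X_t)}u(t)\,dt\Big\|^2\Big\rangle\ge\exp(-R^{1.1})\,\|u(t_*)\|^2 .$$

The proof is in Appendix A.

To apply the lemma, fix a small absolute constant $c_0$. Call an integer $j\ge1$ *calm* if $|\phi_t-\phi_j|\le c_0$ for $|t-j|\le1/R_1$. We choose $R_1\ge1/c_0$ so that these independent events have probability at least $3/4$. One choice of $R_1$ serves for all $D_{\rm c}\le D_0$.

### C. The mean-field growth rate is positive

Regard $e(t)=\cos\Theta_t$ as a vector in $L^2$ of the effective rotator. In the full tensor Fock space over this $L^2$, set

$$S(t,s)=\sum_{p\ge0}S^{(p)}(t,s),\qquad S^{(p)}(t,s)=\int_{s<t_1<\dots<t_p<t}e(t_p)\otimes\dots\otimes e(t_1). \tag{8}$$

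Iterating (4) gives $Q(t,s)=(S(t,0),S(s,0))$. This is the known representation of the signature kernel [15], which also arises as a limit of random matrix flows [16].

Put $|S|=\sum_p\|S^{(p)}\|$. Both $\log|S|$ and $\log\|S\|$ are 1-Lipschitz in each time argument. Since $\|S^{(p)}\|\le(t-s)^p/p!$, we have $\|S\|\le|S|\le C(1+t-s)\|S\|$. The identity $S(t,r)=S(t,s)\otimes S(s,r)$ makes $\log|S|$ subadditive. Kingman's theorem and the ergodicity of Brownian increments show that $\lambda_*$ exists, is deterministic, and is at most one.

Every calm $j\le t-1$ is $R_1$-regular for $u(s)=e^{i(\phi_s+X_s)}\otimes S(s,0)$ on $[0,t]$, where the first factor is viewed in $L^2$ of the process $X$. By (7) and Lemma 2(a),

$$Q(t,t)\ge1+\frac\kappa2\sum_{j\le t-1,\ j\text{ calm}}Q(j,j).$$

Each calm integer thus multiplies the right side by at least $1+\kappa/2$. It follows that $\lambda_*\ge\frac38\log(1+\kappa/2)$, which proves part 1 of the theorem.

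### D. A single noise spreads the state over superexponentially many directions

Fix an integer $d$. Lévy's construction gives $\phi=\phi^0+\sum_{j=1}^d\zeta_jb_j$. Here $b_j$ is the tent function of height one on $[j,j+1]$, and the $\zeta_j$ are independent nondegenerate Gaussians, independent of $\phi^0$. Let $\phi'$ have the same $\phi^0$ and an independent $\zeta'$. Let $(X,X')$ solve (5) for $(\phi,\phi')$.

Define a set $\mathcal T$ of paths by two conditions:

* the restriction to $[0,d+2]$ lies in a given compact set;
* for every $t\ge T_0$, at least $t/2$ integers in $[1,t-1]$ are calm.

The compact set and $T_0$ can be chosen so that $\mathbb P(\mathcal T)$ is arbitrarily close to one.

**Lemma 3.** *Let $\phi,\phi'\in\mathcal T$, $t\ge T_0$ and $\eta=\min(1,\|\zeta-\zeta'\|_\infty)$. Then*
$$\langle X_t^2\rangle\ge ct,\qquad|\langle X_tX'_t\rangle|\le C\log(1/\eta)+C_{\mathcal T}, \tag{9}$$
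*where $c$ and $C$ do not depend on $d$ or $\mathcal T$.*

*Proof.* The first bound follows from (7) and Lemma 2(a), applied to $e^{i(\phi+X)}$ at the calm integers.

For the second, put $u=e^{i(\phi+X)}-e^{i(\phi'+X')}$ and $\Delta(t)=\|X_t-X'_t\|$, with all norms in $L^2$. By (5),

$$\Delta(t)^2=\frac12\Big\langle\Big|\int_0^te^{i\omega s}u(s)\,ds\Big|^2\Big\rangle,\qquad\|\dot X-\dot X'\|\le\|u\|.$$

Gronwall's inequality gives $\|u(t)\|\le2\eta e^t$.

Write $\varphi=\phi'-\phi$ and $u=e^{i(\phi+X)}(1-e^{iZ})$ with $Z=\varphi+X'-X$. For any real Gaussian $Z$, the $L^4$ and $L^2$ norms of $1-e^{iZ}$ are comparable. Cauchy–Schwarz therefore yields

$$\|u(t)-u(s)\|\le C\big(|\phi_t-\phi_s|+|t-s|\big)\|u(s)\|+|\varphi_t-\varphi_s|+\Big|\int_s^t\|u\|\Big|, \tag{10}$$

with an absolute constant $C$.

At some $t_*\in[1,d+1]$ we have $|\varphi_{t_*}|=\eta$, and so $\|u(t_*)\|\ge\eta/2$. Since $\varphi$ is $C_{\mathcal T}\eta$-Lipschitz, (10) shows that $t_*$ is $R$-regular for some $R$ depending only on $\mathcal T$. Lemma 2(a) gives $\Delta(t)\ge c_{\mathcal T}\eta$ for all $t\ge d+2$.

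For $t\ge d+1$ we have $\varphi=0$. Hence $\|u\|^2=2(1-e^{-\Delta^2/2})$ and $\big|\frac d{dt}\|u\|\big|\le\|u\|$. Together with (10) and the two bounds just obtained, this makes every calm integer beyond some $j_{\mathcal T}$ an $R_1$-regular point. Thus

$$\Delta(t)^2\ge c\sum_{j_{\mathcal T}\le j\le t-1,\ j\text{ calm}}\min(\Delta(j)^2,1).$$

The first term of the sum is at least $c_{\mathcal T}\eta^2$. The sum then grows by a fixed factor at each calm integer until it is of order one, and linearly afterwards. So $\Delta(t)^2\ge ct-C\log(1/\eta)-C_{\mathcal T}$.

Finally, $\|X_s-X'_{s'}\|^2\ge\frac12\Delta(s)^2-C|s-s'|$. Inserting this in (5) gives $|\langle X_tX'_t\rangle|\le C\int_0^te^{-\Delta(s)^2/4}ds$, which proves (9). ∎

The overlap of $e^{iX_t}$ and $e^{iX'_t}$ is only exponentially small. A uniformly small correction reduces it much further.

**Lemma 4.** *Given $B$, there is $d$ such that the following holds for all large $t$. To each $\phi\in\mathcal T$ one can assign a trigonometric sum $\psi$ with $\sup_x|\psi(x)-e^{ix}|\le e^{-ct}$ so that, setting $\psi=0$ for $\phi\notin\mathcal T$,*
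$$\mathbb E\,\big|\langle\psi(X_t)\overline{\psi'(X'_t)}\rangle\big|^2\le e^{-Bt}.$$
*Here $\psi'$ is the sum assigned to $\phi'$.*

*Proof.* Let $s=\langle X_t^2\rangle$, $p=\lfloor c't\rfloor$ and $\beta_j=j/2p$ for $0\le j\le p$. The Lagrange weights $L_j=\prod_{l\ne j}\frac{1-\beta_l}{\beta_j-\beta_l}$ satisfy $\sum_jL_j\beta_j^l=1$ for $0\le l\le p$. Moreover,
$$\sum_j|L_j|\le\sum_j\frac{(2p)^p}{j!\,(p-j)!}\le(4e)^p.$$
Define

$$\psi(x)=e^{ix}-\sum_jL_j\,e^{-(1-\beta_j^2)s/2}\,e^{i\beta_jx}.$$

The correction is at most $(4e)^pe^{-3s/8}\le e^{-ct}$ if $c'$ is small.

The Hermite component of $\psi(X_t)$ of degree $l$ is proportional to $1-\sum_jL_j\beta_j^l$, so it vanishes for $l\le p$. By Mehler's formula the overlap is at most $4|\varrho|^p$, where $\varrho$ is the correlation coefficient of $X_t$ and $X'_t$.

If $\eta>e^{-\gamma t}$ and $t$ is large, (9) gives $|\varrho|\le C\gamma$. The opposite event has probability at most $C_de^{-d\gamma t}$. The expectation is therefore at most $16(C\gamma)^{2p}+16C_de^{-d\gamma t}$. Choose $\gamma$ small and then $d$ large. ∎

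## IV. Lyapunov exponents of the finite network

### A. Reduction to one time interval

Let $E$ be an $N\times k$ matrix with orthonormal columns. For a matrix $A$, let $M_A$ be the solution at time $T$ of $\dot M=AF(t)M$, $M(0)=I$. Here $F$ is always taken along the true trajectory of (1). The logarithmic volume growth per direction is

$$\Psi(A)=\frac1{2k}\log\det\big(E^{\mathsf T}M_A^{\mathsf T}M_AE\big),\qquad|\Psi(A)|\le T\|A\|. \tag{11}$$

The frame $E$ may depend on the network in any way. We require only that the *initial data* $(E,G,\omega,\theta(0))$ be independent of $\phi$. We write $\mathbb E_0$ for expectation given these data.

We let $N\to\infty$ first and $T\to\infty$ afterwards. A term $o_N(1)$ tends to zero in $L^1$ at fixed $T$, uniformly in the choice of $E$. A term $o_T(1)$ is deterministic and tends to zero as $T\to\infty$.

**Proposition 5.** *For $0<\varepsilon<\lambda_*/5$ there are $T$ and $\alpha>0$ such that, with $k=\lfloor\alpha N\rfloor$,*
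$$\mathbb E_0\Psi(J)\ge(\lambda_*-5\varepsilon)T-o_N(1).$$

The proof occupies Sections IV B–E, where constants may depend on $\varepsilon$. We use two abbreviations.

* An event holds *typically* if its probability given the initial data is at least $1-o_T(1)-o_N(1)$.
* A statement holds for *most* vectors of a space if it holds on a linear subspace, possibly random, of codimension $o_T(1)k$.

Both notions are preserved under finite intersections.

With $C_0$ a sufficiently large absolute constant, we fix

$$\nu=\lceil e^{3C_0T}\rceil,\qquad\alpha=\nu^{-10}. \tag{12}$$

### B. Most couplings can be resampled

The next argument is related to the pinning method for weakening correlations [17].

**Lemma 6.** *There are random orthogonal projections $\Pi_0,\dots,\Pi_{\nu-1}$ of rank at most $\nu^2k$ which, jointly with the initial data, are independent of $\phi$, and which satisfy*
$$\mathbb E_0\Psi(J)\ge\frac1\nu\sum_i\mathbb E_0\Psi(G\Pi_i+G'\Pi_i^\perp)-C-o_N(1).$$

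*Proof.* We first discretize. Divide $[0,T]$ into $\nu$ equal steps. Let $\hat F_j$ be the average of $F$ over step $j$, with entries rounded to multiples of $1/\nu$. Replace $E$ by a nearest frame $\hat E$ in a $1/\nu$-net for the operator norm; the net has at most $(3\nu)^{Nk}$ elements.

Define $\hat\Psi$ as in (11), with $M_AE$ replaced by the ordered product $\prod_j(I+\frac T\nu A\hat F_j)\hat E$. On the ball $\|A\|\le6$, the two matrices differ by at most $e^{CT}/\nu$, and the singular values of $M_AE$ are at least $e^{-6T}$. Hence $|\hat\Psi-\Psi|\le1$ on this ball. Differentiating the determinant shows that $\hat\Psi$ is Lipschitz there in $\|\cdot\|_2$, with constant $e^{C_0T}/\sqrt k$. Let $\tilde\Psi$ be an extension to all matrices with the same Lipschitz constant and with $|\tilde\Psi|\le7T$.

Now fix a *deterministic* frame $\hat E$ and $\nu$ *deterministic* sequences $\hat F^1,\dots,\hat F^\nu$. Compute the $\nu$ products with $A=G$, one after another. Let $\Pi_i$ project onto the span of all vectors to which $G$ has been applied in the first $i$ computations, and let $\mathcal F_i$ record the results. The rank of $\Pi_i$ is at most $\nu^2k$. By conditioning,

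$$\mu_i:=\mathbb E[\tilde\Psi_i(G)\mid\mathcal F_{i-1}]=\mathbb E_{G'}\tilde\Psi_i(G\Pi_{i-1}+G'\Pi_{i-1}^\perp).$$

Call $i$ *bad* if $\|G\Pi_i\|\le3$ and $\hat\Psi_i(G)<\mu_i-1$. This event belongs to $\mathcal F_i$. On it, $\|G\|\le6$ has conditional probability at least $1/2$, and in that case $\hat\Psi_i(G)=\tilde\Psi_i(G)$. Concentration thus gives

$$\mathbb P(i\text{ bad}\mid\mathcal F_{i-1})\le2\exp\big(-\tfrac12Nk\nu^{-2/3}\big).$$

The probability of at least $\nu^{0.9}$ bad indices is therefore at most $4^\nu\exp(-\frac12Nk\nu^{0.2})$.

There are at most $(3\nu)^{Nk+\nu^2N}$ choices of the deterministic data. So for large $T$, with probability tending to one as $N\to\infty$, *every* choice has fewer than $\nu^{0.9}$ bad indices.

Apply this to the actual frame and to the trajectories produced from the same initial data by independent inputs $\phi^1,\dots,\phi^\nu$. The input $\phi^i$ is independent of $\Pi_{i-1}$ and the initial data jointly, so it can be replaced by $\phi$ in expectations. Average over $i$. The bad indices cost at most $14T\nu^{-0.1}$. Replacing $G$ by $J$, and the events on which a matrix norm is too large, cost $o_N(1)$. ∎

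From now on, $\Pi$ is one of these projections and is included in the initial data. We put $A=G\Pi+G'\Pi^\perp$ and assume $\|G\|\le3$.

### C. Growth of perturbations in the resampled network

For $x\in\operatorname{ran}E$ define

$$\dot z=G\Pi F(t)z,\quad z(0)=x,\qquad h(t)=\int_0^t\Pi^\perp F(s)z(s)\,ds. \tag{13}$$

Thus $z$ evolves through the retained couplings alone, and $h$ is what it feeds into the resampled ones.

**Lemma 7.** *Typically, for most $x\in\operatorname{ran}E$,*
$$\|M_Ax\|^2\ge\frac12\Big\langle\Big\|\int_0^Te^{i(\omega t+X_t)}u(t)\,dt\Big\|^2\Big\rangle-\|x\|^2,\qquad u(t)=e^{i\phi_t}S(T,t)\otimes h(t). \tag{14}$$

*Proof.* Condition on everything except $G'$. Let $Z(t,s)$ be the propagator of $z$. It has norm at most $e^{3(t-s)}$, and $Z-I$ has rank at most $\nu^2k$. Dyson's series reads

$$M_Ax=z(T)+\sum_{p\ge1}\int_{t_1<\dots<t_p}B_pG'B_{p-1}\cdots B_1G'\,\dot h(t_1),$$

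where $B_p=Z(T,t_p)$ and $B_j=\Pi^\perp F(t_{j+1})Z(t_{j+1},t_j)$ for $j<p$.

We evaluate $\mathbb E_{G'}\|M_Ax\|^2$ by Wick's formula; the series is dominated uniformly in $N$. A pairing with $e$ pairs contributes $N^{-e}$ times one bounded quadratic form in $x$ and at most $e$ traces. By Euler's formula, $e$ traces occur only for noncrossing pairings that match each $G'$ with a transpose. In a word $G'^{\mathsf T}\cdots G'^{\mathsf T}G'\cdots G'$, only the nested pairing is of this kind.

In its normalized traces we may replace $Z$ and $\Pi^\perp$ by $I$. After summation over $p$, this costs at most $e^{CT}\nu^2\alpha\|x\|^2$. Using (6), we obtain, uniformly in unit vectors $x$,

$$\mathbb E_{G'}\|M_Ax\|^2=\|z(T)\|^2+\Big\|\int_0^TS(T,t)\otimes\dot h(t)\,dt\Big\|^2+O(e^{CT}\nu^{-8})+o_N(1).$$

Integration by parts turns the integral into the orthogonal sum of $h(T)$ and $\int_0^TS(T,t)\otimes e(t)\otimes h(t)\,dt$. By (7), the squared norm of the latter is the first term in (14).

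By Poincaré's inequality, each entry of $E^{\mathsf T}M_A^{\mathsf T}M_AE$ has variance at most $e^{CT}/N$. The deviation of this matrix from its mean thus has expected squared Hilbert–Schmidt norm at most $e^{CT}\alpha k$. Typically, then, only $o_T(1)k$ eigenvalues of the deviation exceed $1/2$ in modulus. ∎

### D. Common input drives perturbations into the resampled couplings

It remains to show that $h$ is not too small. The vector $z(t)$ stays in

$$\mathcal V=\operatorname{ran}E+\operatorname{ran}\Pi+\operatorname{ran}G\Pi,\qquad\dim\mathcal V\le3\nu^2k,$$

and $\mathcal V$ is independent of the input. Let $P$ project onto $\mathcal V$. Write $e^{i\theta}$ for the diagonal matrix with entries $e^{i\theta_n}$, and put $\tau_j=\varepsilon T+jT^{-6}$ for $j=0,1,2$.

The next lemma isolates an exceptional subspace $\mathcal U$. Vectors that $e^{i\theta}$ keeps inside $\mathcal V$ must lie close to $\mathcal U$, while $G$ moves such vectors away from $\mathcal U$.

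**Lemma 8.** *Typically there is a subspace $\mathcal U\subset\mathbb C^N$ such that, for most $z\in\mathcal V$ and for $j=0,1,2$,*
$$\|Pe^{i\theta(\tau_j)}P_{\mathcal U}^\perp z\|\le e^{-cT}\|z\|, \tag{15}$$
$$\|P_{\mathcal U}^\perp Ge^{i\theta(\tau_0)}P_{\mathcal U}z\|\ge\tfrac25\|P_{\mathcal U}z\|. \tag{16}$$

*Proof.* Apply Lemma 4 at the times $\tau_j$, with $B$ so large that $e^{-B\varepsilon T}\le\nu^{-27}$. Let $\mathcal T$ increase slowly with $T$, so that $\mathbb P(\mathcal T)\to1$.

Let $a^j$ be the diagonal matrix obtained from $e^{i\theta(\tau_j)}$ by replacing the factor $e^{iX_n(\tau_j)}$ with $\psi(X_n(\tau_j))$. On $\mathcal T$ we have $\|a^j-e^{i\theta(\tau_j)}\|\le e^{-cT}$. Averaging over $\zeta$ only, define

$$\bar P=\sum_j\mathbb E_\zeta\,(a^j)^*Pa^j,\qquad\text{so that}\qquad\bar P_{mn}=\Sigma_{mn}P_{mn},\quad\Sigma_{mn}=\sum_j\mathbb E_\zeta\,\overline{a^j_m}\,a^j_n .$$

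We have $|\Sigma_{mn}|\le12$ and

$$\frac1{N^2}\sum_{m,n}|\Sigma_{mn}|^2\le3\sum_j\mathbb E_{\zeta,\zeta'}\Big|\frac1N\sum_n\psi(X_n(\tau_j))\overline{\psi'(X'_n(\tau_j))}\Big|^2 .$$

By Lemma 1, the right side converges to a function of $\phi^0$. By Lemma 4, this function has mean at most $9\nu^{-27}$. So typically at most $\alpha^2N^2$ entries satisfy $|\Sigma_{mn}|\ge\nu^{-3}$.

Delete all other entries of $\bar P$. Round the remaining ones to the complex lattice of mesh $\nu^{-3}\sqrt k/N$, preserving Hermitian symmetry. The resulting sparse matrix $\hat P$ satisfies

$$\|\hat P-\bar P\|_2\le C\nu^{-2}\sqrt k,\qquad\|\hat P\|_2\le C\nu\sqrt k .$$

Let $\mathcal U$ be spanned by the eigenvectors of $\hat P$ with eigenvalue at least $\nu^{-3}$. It does not depend on $\zeta$, and $\dim\mathcal U\le C\nu^8k\le CN/\nu^2$. Moreover,

$$\sum_j\mathbb E_\zeta\|Pa^jP_{\mathcal U}^\perp P\|_2^2=\operatorname{Tr}\big(PP_{\mathcal U}^\perp\bar PP_{\mathcal U}^\perp\big)\le\nu^{-3}\dim\mathcal V+\sqrt{\dim\mathcal V}\,\|\hat P-\bar P\|_2\le\frac{Ck}\nu .$$

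Typically, then, only $o_T(1)k$ singular values of these three matrices exceed $\nu^{-1/5}$. This proves (15).

For (16), first fix $\hat P$ and a diagonal unitary $U$ deterministically. Choose a real subspace $\mathcal W$ of dimension $\lfloor N/100\rfloor$ whose complexification contains $\mathcal U$ and $U\mathcal U$. The rectangular Gaussian matrix $P_{\mathcal W}^\perp G|_{\mathcal W}$ has expected least singular value at least $\sqrt{0.99}-0.1$ [13].

Put $l=\lceil k/\nu\rceil$. The mean of the $l$ smallest singular values is $l^{-1/2}$-Lipschitz. Hence $l$ singular values lie below $1/2$ with probability at most $e^{-lN/20}$, which is $\exp(-c\alpha N^2/\nu)$ or less.

Counting supports and lattice points, there are at most $\exp(C\alpha^2N^2\log\nu)$ possible matrices $\hat P$. A $\frac1{100}$-net of diagonal unitaries has $e^{CN}$ elements. Since $\alpha\nu\log\nu\to0$, a union bound makes the singular value estimate hold for all these choices at once. Taking $U$ closest to $e^{i\theta(\tau_0)}$ gives (16). ∎

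We also need two facts about short times, proved in Appendix B. Let $\mathcal I=[\tau_0,\tau_0+T^{-3/5}]$ and $R=T^{2/3}$.

**Lemma 9.** *Typically the following holds for most $x\in\operatorname{ran}E$, normalized so that $\|z(\tau_0)\|=1$.*

*(a) For $t\in\{\tau_0,\tau_1,\tau_2\}$, $\eta\in\{T^{-6},T^{-26}\}$ and every matrix $L$ with $\|L\|\le3$,*
$$\|Le^{i\theta(t)}z(t)\|\le CT\eta^{-3/2}\max_{j=1,2}\Big\|L\int_t^{t+j\eta}Fz\Big\|+CT^2\eta^{1/2}. \tag{17}$$
*(b) For $t,s\in\mathcal I$ with $|t-s|\le2/R$,*
$$\|h(t)-h(s)\|\le\tfrac1{100}\max_{\mathcal I}\|h\|+T^{-55}. \tag{18}$$

### E. Proof of Proposition 5

The maps $x\mapsto z(\tau_j)$ are linear. So for most $x$, Lemmas 7 and 9 apply to $x$, and Lemma 8 applies to all three vectors $z(\tau_j)$. Take such an $x$ with $\|z(\tau_0)\|=1$. We claim that

$$\max_{\mathcal I}\|h\|\ge T^{-51}. \tag{19}$$

Suppose not. Then (17) with $L=\Pi^\perp$ and $\eta=T^{-26}$ gives $\|\Pi^\perp e^{i\theta}z\|\le CT^{-11}$ at each $\tau_j$. Since $\operatorname{ran}\Pi\subset\mathcal V$, (15) implies that at these times

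$$\|P_{\mathcal U}^\perp z\|^2=\big(e^{i\theta}P_{\mathcal U}^\perp z,\;e^{i\theta}z\big)\le Ce^{-cT}+CT^{-11}\|P_{\mathcal U}^\perp z\|.$$

Hence $\|P_{\mathcal U}^\perp z(\tau_j)\|\le CT^{-11}$. By (13),

$$G\int_{\tau_0}^{\tau_j}Fz=z(\tau_j)-z(\tau_0)+G\big(h(\tau_j)-h(\tau_0)\big).$$

So (17) with $L=P_{\mathcal U}^\perp G$ and $\eta=T^{-6}$ gives $\|P_{\mathcal U}^\perp Ge^{i\theta(\tau_0)}z(\tau_0)\|\le C/T$. But $z(\tau_0)$ is a unit vector within $CT^{-11}$ of $\mathcal U$, which contradicts (16). This proves (19).

Choose $t_*\in\mathcal I$ within $1/R$ of a maximizer of $\|h\|$, and at least $1/R$ from the ends of $\mathcal I$. By (18) and (19), $\|h(t_*)\|\ge\frac12T^{-51}$, and $h$ changes by at most $\frac1{40}\|h(t_*)\|$ within distance $1/R$ of $t_*$. From (13),

$$\|h(t)\|\le CT^{51}e^{3|t-t_*|}\|h(t_*)\|\qquad\text{on }[0,T].$$

Typically $\phi$ varies by less than $1/100$ on the $R^{-1/2}$-neighborhood of $\mathcal I$. Thus $t_*$ is $R$-regular for the function $u$ in (14), and Lemma 2(b) applies.

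Now $R^{1.1}=o(T)$ and $\|x\|\le e^{3\varepsilon T}$. By Section III C, typically $\log\|S(T,t_*)\|\ge(\lambda_*(1-\varepsilon)-o_T(1))T$. Inserting these bounds in (14) gives, typically and for most $x\in\operatorname{ran}E$,

$$\|M_Ax\|\ge\exp\big[(\lambda_*-4\varepsilon-o_T(1))T\big]\,\|x\|.$$

When $\|G'\|\le3$, the remaining $o_T(1)k$ singular values of $M_AE$ are at least $e^{-6T}$. On atypical events we use (11). Therefore $\mathbb E_0\Psi(A)\ge(\lambda_*-4\varepsilon-o_T(1))T-o_N(1)$. Lemma 6 completes the proof once $T$ is large. ∎

### F. Common noise leaves the chaos extensive

Let $\bar\lambda_k=k^{-1}\sum_{j\le k}\lambda_j$. Start from any frame, transport it with (2), and orthonormalize it at the times $iT$. At each such time, $(G,\omega,\theta(iT))$ has its initial law, and the future increments of $\phi$ are independent of the past. Proposition 5 therefore applies to the growth $\Psi_i$ in every interval.

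Volumes multiply, so $T\bar\lambda_k\ge\limsup_j j^{-1}\sum_{i<j}\Psi_i$. By the strong law for martingales, we may replace each $\Psi_i$ by its conditional expectation given the past. Fatou's lemma then gives

$$\mathbb E\big(\lambda_*-5\varepsilon-\bar\lambda_{\lfloor\alpha N\rfloor}\big)_+\to0. \tag{20}$$

Appendix C proves the complementary bound

$$\mathbb E\big(\bar\lambda_{k_N}-\lambda_*\big)_+\to0\qquad\text{whenever }k_N\to\infty. \tag{21}$$

Since the exponents are ordered, $2\bar\lambda_{2j}-\bar\lambda_j\le\lambda_j\le\bar\lambda_j$. For $j=\lfloor\alpha N/2\rfloor$, (20) and (21) give $\lambda_j\ge\lambda_*-11\varepsilon$ with probability tending to one. This is part 2 of the theorem. Part 3 follows from part 2 and (21). ∎

## V. Summary & outlook

We have shown that a large heterogeneous, sine-coupled rotator network under purely common white noise is extensively chaotic at every positive coupling strength and noise intensity. All exponents of rank $1\ll k\ll N$ approach the rate defined by (3) and (4). Replaying the input therefore does not reproduce the response, and the entropy generated per unit time at fixed input is proportional to the number of rotators.

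Several questions remain open.

* The fraction $\alpha$ obtained here is very small, and we do not determine the rest of the spectrum.
* For exponents of fixed rank, such as $\lambda_1$, we prove only the lower bound $\lambda_*-o(1)$. Isolated exponents above $\lambda_*$ are not excluded.
* Although $\lambda_*$ stays away from zero as $D_{\rm c}\to0$, both $\alpha$ and the required network size depend on $D_{\rm c}$. The autonomous network is not covered.
* Identical frequencies and other coupling functions would need substitutes for Lemmas 2 and 9.

The resampling lemma uses only Gaussian couplings and bounded gains, so it may be useful for other driven networks.

## Appendix A: Proof of Lemma 2

We begin with (b). Normalize $\|u(t_*)\|=1$ and measure time from $t_*$. Put $g(t)=(u(t),u(0))$, linear in the first argument and extended by zero outside the interval.

Let $Y=\dot X_0$ and $y(t)=\langle Y(X_t-X_0)\rangle=\int_0^tC_\xi(s,0)\,ds$. Then $|y(t)|\le\min(C,|t|)$. For large $R$, the assumption on $\phi$ gives $\dot y\ge1/4$ for $|t|\le R^{-1/2}$.

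Consider the entire function

$$H(v,w)=\int g(t)\,\Phi(t)\,e^{-\Lambda(t,0)}\,e^{ivy(t)+iwt}\,dt .$$

The Gaussian decay of $\Phi$ gives $|H|\le Ce^{\log^2R}$ for real arguments, and $|H|\le C\exp(\log^2R+C|v|+C|w|^2)$ in general.

Set $Z=vY+w(\omega-\omega_0)/\sigma_\omega^2$. The Gaussian shift formula shows that

$$H(v,w)=\Big\langle e^{Z-\langle Z^2\rangle/2}\int e^{i(\omega t+X_t-X_0)}g(t)\,dt\Big\rangle. \tag{A1}$$

For $|v|,|w|\le1$, the first factor has bounded $L^2$ norm. It therefore suffices to bound $|H|$ from below at one point of the unit bidisc.

Let $a=R\log^2R$, $b=\sqrt R\log^2R$ and $\chi(t)=e^{-a^2y(t)^2-b^2t^2}$. This window satisfies $\chi\ge e^{-2}$ for $|t|\le1/a$, and $\chi\le e^{-\log^4R/16}$ for $|t|\ge1/R$. For $|t|\le1/R$ we have $\operatorname{Re}(g\Phi e^{-\Lambda})\ge1/4$. Hence

$$\operatorname{Re}\int g\,\Phi\,e^{-\Lambda}\chi\,dt\ge c/a .$$

This integral is the average of $H$ over independent real Gaussians $v,w$ with variances $2a^2$ and $2b^2$. Discarding the Gaussian tails, we find a real point with $|v|\le R\log^4R$, $|w|\le\sqrt R\log^4R$ and $|H(v,w)|\ge c/2a$.

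The function $s\mapsto H(sv,sw)$ is at most $\exp(CR\log^8R)$ in modulus on $|s|=e$. Hadamard's three-circles theorem, with radii $R^{-2}$, $1$ and $e$, gives

$$\max_{|v|,|w|\le1}|H(v,w)|\ge\exp(-CR\log^9R).$$

This proves (b).

For (a), we may enlarge $R$. Repeat the argument at each $t_j$, with $X=0$ and $b=a$. It yields a point $w_j$ in the unit disc at which $|H|\ge c(R)$.

By (A1), the integral $\int e^{i\omega t}u\,dt$ then has inner product of modulus at least $c(R)\|u(t_j)\|$ with a test vector. That test vector is $e^{i\omega t_j}u(t_j)/\|u(t_j)\|$ times the conjugate of the first factor in (A1). The inner products of two test vectors are at most $C\exp(-\sigma_\omega^2(t_j-t_l)^2/2+2|t_j-t_l|)$. Their Gram matrix thus has bounded norm, and Bessel's inequality proves (a). ∎

## Appendix B: Proof of Lemma 9

### 1. Removal of fast rotators

The phases $\vartheta=\theta-\phi$ satisfy $\dot\vartheta=\omega+\cos\phi\,J\sin\vartheta+\sin\phi\,J\cos\vartheta$. Let $\mathcal D_0,\mathcal D_1,\mathcal D_2$ be the derivatives along $\omega$, $J\sin\vartheta$ and $J\cos\vartheta$. For a word $w$ of length $|w|$, let $\mathcal D_w$ be the corresponding composition.

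At fixed $\vartheta$, the function $\mathcal D_w\vartheta_n$ is a polynomial of degree at most $|w|$ in $(J,\omega)$. It is a finite sum over trees with root label $n$, summed over the other labels. Edges carry entries of $J$, and vertices carry frequencies and bounded trigonometric factors.

Consider the expectation of a product of such terms with $2e$ edges in total. Each matrix entry must occur at least twice. The labels then form a connected graph with at most $e$ edges, so at most $e$ labels are free, and each term is $O(N^{-e})$. Moments are therefore bounded uniformly in $N$ and $\vartheta$.

For two different roots, a covariance requires the two sets of labels to meet, which removes one free label. So empirical moments over $n$ differ from their expectations by $o_N(1)$.

By hypercontractivity, the $L^q$ norm of $\mathcal D_w\vartheta_n$ is at most $C_wq^{|w|/2}$. These estimates hold along the trajectory, because $\vartheta(t)$ is independent of $(J,\omega)$. We also have

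$$\sup_{\mathcal I}|\mathcal D_w\vartheta_n|\le|\mathcal D_w\vartheta_n(\tau_0)|+\sum_{j=0}^2\int_{\mathcal I}|\mathcal D_j\mathcal D_w\vartheta_n|.$$

Take an even integer $q$ close to $T^{1.05}$. Since $|\mathcal I|\sqrt q\le1$, the empirical $L^q$ norm of this supremum is at most $C_wq^{|w|/2}+o_N(1)$.

Call $n$ *slow* if $\sup_{\mathcal I}|\mathcal D_w\vartheta_n|\le T^{0.55|w|}$ for all $1\le|w|\le2000$, and *fast* otherwise. By Markov's inequality for the empirical measure, typically at most $Ne^{-q}$ rotators are fast.

We require $z_n(t)=0$ for all fast $n$ and all $t$ in a grid of mesh $T^{-100}$ on $\mathcal I$. Since $\alpha\ge e^{-CT}$, these are $o_T(1)k$ linear conditions on $x$. Under them, the fast components of $z(t)$ have total norm $O(T^{-100})$ throughout $\mathcal I$.

### 2. Proof of (17)

On slow rotators, $\cos\theta_n(s)=\cos(\theta_n(t)+\phi_s-\phi_t)+O(T|s-t|)$. Consequently, for $j=1,2$,

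$$\int_t^{t+j\eta}Fz=\Xi_{j1}\cos\theta(t)\,z(t)-\Xi_{j2}\sin\theta(t)\,z(t)+O(T\eta^2).$$

Here $\Xi_{j1}$ and $\Xi_{j2}$ are the integrals of $\cos(\phi_s-\phi_t)$ and $\sin(\phi_s-\phi_t)$ over $[t,t+j\eta]$.

As $\eta\to0$, the matrix $\Xi\operatorname{diag}(\eta^{-1},\eta^{-3/2})$ converges in law to the matrix with rows $(j,\int_0^j\phi)$. This limit is almost surely invertible. So typically $\|\Xi^{-1}\|\le T\eta^{-3/2}$. Applying $L$ and solving the two equations gives (17).

### 3. Proof of (18)

Let $\mathcal P_0$ be the space of functions on $\mathcal I$ spanned by $1$ and $\phi-\phi_{\tau_0}$. Let $\mathcal P_{j+1}$ be spanned by the pairwise products and the primitives of elements of $\mathcal P_j$. Each of these spaces is finite dimensional.

Typically $|\phi-\phi_{\tau_0}|\le T^{-1/4}$ on $\mathcal I$. For slow $n$, expand $\vartheta_n(t)$ in iterated integrals of $1,\cos\phi,\sin\phi$, with coefficients $\mathcal D_w\vartheta_n(\tau_0)$. The terms of order $p$, and the remainder at order $p\le2000$, are $O(T^{-0.05p})$.

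Next expand $\cos\phi$, $\sin\phi$ and $\cos(\vartheta_n+\phi)$ in Taylor polynomials about the values at $\tau_0$. This approximates $\cos\theta_n$ within $O(T^{-60})$ by an element of a fixed $\mathcal P_j$, uniformly over slow $n$.

Insert these approximations in (13) on $\mathcal I$, drop the fast entries of $F$, and truncate Dyson's series at a fixed order. Then $h$ is within $O(T^{-60})$ of a vector function whose components lie in a fixed $\mathcal P_{j'}$.

By Brownian scaling, the law of $\mathcal P_{j'}$, transported to $[0,1]$, does not depend on $T$. Its unit ball in the supremum norm is equicontinuous, and $2/(R|\mathcal I|)\to0$. So typically every $g\in\mathcal P_{j'}$ satisfies $|g(t)-g(s)|\le\frac1{100}\max|g|$ for $|t-s|\le2/R$. Taking scalar projections extends this to vector functions, which proves (18). ∎

## Appendix C: Proof of the upper bound (21)

Fix $T$, let $k=k_N\to\infty$, and put $\Psi^+(A)=\sup_E\Psi(A)$. Subadditivity, stationarity and Fatou's lemma give

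$$\mathbb E(\bar\lambda_k-\lambda_*)_+\le\mathbb E\big(\Psi^+(J)/T-\lambda_*\big)_+. \tag{C1}$$

Discretize $F$ as in Lemma 6. There are $e^{O(N)}$ sequences $\hat F$. For each of them, the Lipschitz extension of the discretized $\Psi^+$ is within one of its mean, except with probability $2e^{-c_TNk}$. A union bound, applied to both $G$ and $G'$, shows that with probability tending to one

$$\Psi^+(J)\le\Psi^+(G')+C\le\log\|M_{G'}\|+C .$$

We now use strong asymptotic freeness [18, Sec. 4.2]. It concerns a fixed self-adjoint polynomial in a GOE matrix and uniformly bounded deterministic matrices. Almost surely, for large $N$, its spectrum lies in any fixed neighborhood of the spectrum obtained by replacing the GOE matrix with a semicircular element free from the deterministic matrices.

Condition on $F$, and realize $G'$ as $\sqrt2$ times an off-diagonal block of a GOE matrix of size $2N$. Approximating $M_{G'}$ by Euler products gives $\|M_{G'}\|\le\|M_{\ell_1+\ell_2^*}\|+1$ with probability tending to one. Here the creation operators of the standard Fock model [19] satisfy

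$$\ell_a^*B\ell_b=\delta_{ab}\,N^{-1}\operatorname{Tr}B$$

for every $N\times N$ matrix $B$.

The remaining estimate follows Haagerup's inequality [20]. Since $\ell_2^*F\ell_1=0$, the only surviving words in Dyson's series have every $\ell_1$ to the left of every $\ell_2^*$. For $\ell\in\{\ell_1,\ell_2^*\}$ put

$$\mathcal A_\ell(t,s)=\sum_{p\ge0}\int_{s<t_1<\dots<t_p<t}\ell F(t_p)\cdots\ell F(t_1)\,\ell .$$

Then

$$M_{\ell_1+\ell_2^*}=U(T)+\int_0^T\mathcal A_{\ell_1}(T,t)F(t)U(t)\,dt,\qquad U(t)=1+\int_0^t\mathcal A_{\ell_2^*}(t,s)F(s)\,ds .$$

By the Fock relations, the squared norm of the $p$th term of $\mathcal A_\ell(t,s)$ is the integral of $\prod_jN^{-1}\operatorname{Tr}F(t_j)F(s_j)$ over two simplices. By (6), it converges to $\|S^{(p)}(t,s)\|^2$, uniformly in $s,t\le T$. Hence, with probability tending to one,

$$\|M_{G'}\|\le C(1+T)^2\max_{0\le s\le t\le T}|S(T,t)|\,|S(t,s)|.$$

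For fixed $0\le a\le b\le1$, Section III C gives $T^{-1}\log|S(bT,aT)|\to\lambda_*(b-a)$ in probability. The Lipschitz bound makes this convergence uniform in $a,b$ and valid in $L^1$. Letting $N\to\infty$ and then $T\to\infty$ in (C1) proves (21). ∎
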